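\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\eop}{{\hfill $\Box$}}

\title{\Large \bf A Short Proof of Stability for Polling Systems\\
under Two-phase Switching Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a two-queue polling system with Poisson arrivals and i.i.d.\ service
and switching times of finite mean, in which an interrupted service is
restarted with a fresh service time. The server follows one of the two-phase
affine switching policies of Avrachenkov, Das, Kavitha and Singh. Their main
theorem states that, under an assumption on the residual values of the
switching functions, the chain observed at server-visit epochs is stable if
the load and the product of two policy parameters are both below one. We give
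a short proof of this theorem which does not need the residual assumption. The
Lyapunov function is the total number of customers, and no visit time is
computed. The drift comes from two facts: the mean time lost in a cycle is
bounded, and a cycle that starts with many customers contains many arrivals or
departures. Under the same two conditions we also obtain time stationarity and
the convergence of first moments at the visit epochs.
\end{abstract}

\section{Introduction}

In a polling system several queues share one server, and the time that the
server spends moving between them is lost for service (see \cite{takagi}). A
load below one therefore need not make the system stable; the switching policy
must also keep the server from moving too often.

The authors of \cite{ADKS} introduce an eight-parameter family of two-phase
policies for two queues, which contains threshold rules of the kind studied for
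finite buffers in \cite{APY}. Their main result, \cite[Theorem~1]{ADKS}, is
that the chain embedded at the visits to the first queue is stable when the
load $\rho$ is below one and two of the parameters satisfy
$\alpha_1^C\alpha_2^C<1$. They solve for the conditional means of the two visit
times, choose a Lyapunov function from whose drift the first of these cancels,
and centre the drift at the solution of a linear system. The residual terms of
this computation are controlled by an additional assumption, called {\bf R.1}.
The computation also takes the mean number of services in a visit to be $\mu$
times its mean length, $\mu$ being the service rate; for general service times
this is only approximately true. We know of no other proof of the theorem.

The tools used below have a long history. Drift arguments with linear functions
of the queue lengths are classical for polling systems: see \cite{AKL} for
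gated-type and exhaustive-type disciplines, and \cite{FL96,FL98} for
state-dependent routing. The principle that switching losses become negligible
when the time between switches grows with the backlog underlies the policies of
\cite{CBWM,HHL}. Closest to our Step~1 is \cite[Lemma~3]{HHL}, where a pathwise
lower bound on that time is read off the switching inequality. That lemma,
however, concerns a biased Max-Weight rule in slotted time, with bounded
arrivals and services.

Our contribution is to reduce the theorem of \cite{ADKS} to two elementary
estimates of this kind, each concerning a whole cycle. One follows from Wald's
identity, and the other from adding the two switching inequalities. We use no
result of \cite{ADKS}, we do not assume {\bf R.1}, and we need only first
moments. The same estimates prove the time stationarity asserted in
\cite[Theorem~3]{ADKS} and the existence of the limits in
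\cite[Theorem~2]{ADKS}. We do not recover the value given there for the
limiting queue lengths; Section~\ref{sec_chain} shows that it cannot hold for
the whole family.

\section{The System and Its Switching Policies}

One server alternates between two queues $Q_1$ and $Q_2$ with infinite buffers.
Throughout, $i\in\{1,2\}$ and $j:=3-i$. Let $N_i(t)$ be the number of customers
in $Q_i$ at time $t$, including any in service, and let $N=(N_1,N_2)$, taken
right-continuous. We write $|x|:=x_1+x_2$ for $x\in\mathbb{Z}_+^2$.

\subsection{Two-phase Policies}

A policy in the family ${\cal T}$ of \cite{ADKS} is given by eight non-positive
numbers $\alpha_i^B,\beta_i^B,\alpha_i^C,\beta_i^C$, through the functions
\begin{align*}
\Pi_{iB}&:=\alpha_i^B N_i+N_j+\mu\beta_i^B,\\
\Pi_{iC}&:=N_i+\alpha_i^C N_j+\mu\beta_i^C .
\end{align*}
A visit to $Q_i$ has two parts, either of which may have length zero.

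\textbf{Beginning Phase:} This lasts from the arrival of the server until the
first time at which $\Pi_{iB}\ge0$.

\textbf{Concluding Phase:} This follows at once, and lasts until the first
time at which $\Pi_{iC}\le0$. The server then leaves for $Q_j$.

During a visit the server works whenever $Q_i$ is non-empty, and waits
otherwise. With $a_i:=-\alpha_i^C\ge 0$ and $b_i:=-\mu\beta_i^C\ge 0$, we have
\begin{equation}\label{eq_exit}
N_i\le a_iN_j+b_i\quad\text{when the server leaves }Q_i .
\end{equation}

\subsection{Arrivals, Services and Switching Times}

Arrivals to $Q_i$ form a Poisson process of rate $\lambda_i>0$. We put
$\lambda:=\lambda_1+\lambda_2$ and $\rho:=\lambda/\mu$. As in \cite{ADKS}, a
service interrupted by a switch is lost, and is attempted again with a fresh
service time. Thus the $n$-th service \emph{attempt} at $Q_i$ requires a time
$J_{i,n}$, where $\{J_{i,n}\}_{n\ge1}$ are positive and i.i.d.\ with mean
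$1/\mu$. The switching times from $Q_i$ to $Q_j$ are i.i.d.\ with mean
$s_i\in(0,\infty)$. The two arrival processes and these four sequences are
mutually independent.

\section{Stability of the Random System}

\subsection{The Chain at Visit Epochs}\label{sec_chain}

Let $0=\Phi_0\le\Phi_1\le\cdots$ be the epochs at which the server arrives at
$Q_1$, and let $\Psi_k:=\Phi_{k+1}-\Phi_k$ be the length of the $k$-th cycle.
For $\rho<1$ every cycle is almost surely finite, by Lemma~\ref{lem_time} in
the Appendix. Since arrivals are Poisson and no service is carried over between
visits, $X_k:=N(\Phi_k)$ is a Markov chain on $\mathbb{Z}_+^2$. Up to division
by $\mu$, it is the \emph{Palm chain} of \cite{ADKS}. We write $P$ for its
kernel, $E_x$ for expectation when $X_0=x$, and
$\sigma_z:=\inf\{k\ge1:X_k=z\}$. The chain need not be irreducible on all of
$\mathbb{Z}_+^2$, and we state the theorem accordingly.

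\begin{thm}\label{thm_palm}
{\bf [Palm stability]} Consider any policy in ${\cal T}$, and suppose that
\begin{equation}\label{eq_cond}
\rho<1\quad\text{and}\quad\alpha_1^C\alpha_2^C<1 .
\end{equation}
Then there is a state $z$ with $E_x[\sigma_z]<\infty$ for every $x$. In
particular, $\{X_k\}$ has exactly one closed communicating class and a unique
stationary distribution $\nu$. This class is positive recurrent and aperiodic.
\end{thm}
\begin{proof}
See the Appendix.
\end{proof}

The two conditions have separate roles. Whatever the policy, a cycle loses only
a bounded mean time to switching, waiting and interrupted services. So when
$\rho<1$, a cycle with many departures on average lowers the mean number of
customers. The condition $a_1a_2<1$ says that the two regions \eqref{eq_exit}
have a bounded intersection in the quadrant. The process visits both regions in
every cycle, so from a large initial state it has to move far. For this we need
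only the sign of $\Pi_{iC}$ at the switching instants, whereas {\bf R.1} is a
bound on its mean.

The drift found in the proof is geometric, which gives the next result.

\begin{thm}\label{thm_mom}
{\bf [First moments]} Under \eqref{eq_cond}, for every initial state $x$, the
sequences $E_x[X_k]$ and $E_x[\Psi_k]$ converge geometrically fast to the
finite limits $\sum_y\nu(y)\,y$ and $\sum_y\nu(y)E_y[\Psi_0]$, respectively.
\end{thm}
\begin{proof}
See the Appendix.
\end{proof}

In \cite[Theorem~2]{ADKS} the limit of $E_x[X_k]/\mu$ is further stated to be
$\theta^*+o(1/\mu)$, where $\theta^*$ depends only on the loads
$\lambda_i/\mu$, the means $s_i$ and the concluding-phase parameters. This
fails for some policies in ${\cal T}$. Take $\beta_2^B=-b$ and all the other
parameters zero. Then \eqref{eq_cond} holds if $\rho<1$, and {\bf R.1} holds
because $\Pi_{iC}=0$ at every switch. But the server stays at $Q_2$ until
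$N_1\ge\mu b$. Hence $N_1(\Phi_k)/\mu\ge b$ for all $k\ge1$ and all $\mu$, and
$b$ can be chosen larger than $\theta_1^*$.

\subsection{Stationarity in Continuous Time}

With $z$ as in Theorem~\ref{thm_palm}, the process $N(\cdot)$ regenerates at
the epochs $\Phi_k$ for which $X_k=z$. Put $R:=\Phi_{\sigma_z}$.

\begin{thm}\label{thm_time}
{\bf [Time stationarity]} Under \eqref{eq_cond}, $E_x[R]<\infty$ for every $x$.
Thus $N(\cdot)$ is a positive recurrent regenerative process, and from every
initial state and for every $y$, almost surely,
$$
\lim_{t\to\infty}\frac1t\int_0^t 1_{\{N(v)=y\}}\,dv
=\frac{E_z\big[\int_0^R1_{\{N(v)=y\}}\,dv\big]}{E_z[R]} .
$$
\end{thm}
\begin{proof}
See the Appendix.
\end{proof}

\section{Conclusion}

The stability of two-phase policies under \eqref{eq_cond} follows from counting
the arrivals and departures of one cycle. The argument also explains why six of
the eight parameters are absent from the condition. The four $\beta$ parameters
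affect only the constants in the estimates, and $\alpha_1^B,\alpha_2^B$ do not
enter the estimates at all.

\section*{Appendix}

Let $\Psi:=\Psi_0$. Let $A$ and $D$ be the total numbers of arrivals and of
completed services in this first cycle, so that $|X_1|=|X_0|+A-D$. Put
$m_i:=\lceil-\mu\beta_i^B\rceil$ and
$$
K:=2+\mu\,(s_1+s_2+m_1/\lambda_2+m_2/\lambda_1).
$$

\begin{lem}\label{lem_time}
If $\rho<1$, then for every policy in ${\cal T}$ and every $x$ we have
$E_x[\Psi]\le(|x|+K)/(\mu-\lambda)$, and
\begin{equation}\label{eq_time}
E_x[A]=\lambda E_x[\Psi],\qquad \mu E_x[\Psi]\le E_x[D]+K .
\end{equation}
\end{lem}

{\bf Proof:} Fix $t<\infty$, put $\tau:=\min(\Psi,t)$, and let $A_\tau,D_\tau$
count the arrivals and the completed services up to $\tau$. Include all service
and switching times in the initial $\sigma$-field. Then $\tau$ is a bounded
stopping time for the Poisson arrivals, so $E_x[A_\tau]=\lambda E_x[\tau]$.
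During $[0,\tau]$ the server is switching, waiting or working.

\emph{Switching} takes mean time at most $s_1+s_2$.

\emph{Waiting} at $Q_i$ requires $N_i=0$. Then $\Pi_{iC}\le0$, so the visit
must still be in its beginning phase, and $\Pi_{iB}<0$ gives $N_j<m_i$. No
customer leaves $Q_j$ during the visit. So all the waiting precedes the
$m_i$-th arrival to $Q_j$ after the start of the visit, and by the strong
Markov property its mean is at most $m_i/\lambda_j$.

\emph{Working} at $Q_i$ takes time at most $\sum_{n\le G_i}J_{i,n}$, where
$G_i$ is the number of attempts started there before $\tau$. Whether the $n$-th
attempt starts before $\tau$ does not depend on $J_{i,n}$, so this sum has mean
$E_x[G_i]/\mu$ (Wald's identity). Each of the two visits leaves at most one
attempt unfinished at $\tau$, so $G_1+G_2\le D_\tau+2$.

Adding the three bounds gives $\mu E_x[\tau]\le E_x[D_\tau]+K$. Since
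$D_\tau\le|x|+A_\tau$, it follows that $(\mu-\lambda)E_x[\tau]\le|x|+K$. Now
let $t\to\infty$ and use monotone convergence. \eop

\medskip
{\bf Proof of Theorem \ref{thm_palm}:}

\emph{Step 1: a large initial state forces many events.} Let $X_0=x$.
Throughout the first cycle, $N_i\ge x_i-D$ and $N_j\le x_j+A$. Hence
\eqref{eq_exit} gives
$$
x_i-a_ix_j\le D+a_iA+b_i,\qquad i=1,2 .
$$
Multiply the $i$-th inequality by $1+a_j$ and add the two. The left side
becomes $(1-a_1a_2)|x|$. As $a_1a_2<1$, we obtain
\begin{equation}\label{eq_path}
|x|\le c\,(1+A+D)
\end{equation}
almost surely, with $c:=\sum_i(1+a_j)(1+a_i+b_i)/(1-a_1a_2)$.

\emph{Step 2: the drift.} By Lemma~\ref{lem_time}, $E_x[A]$ and
$E_x[D]\le|x|+E_x[A]$ are finite, and $E_x[A]\le\rho E_x[D]+K$. Taking
expectations in \eqref{eq_path} gives $|x|\le c\,(1+K+2E_x[D])$, and so
$E_x[D]\ge|x|/(2c)-K$, because $K\ge1$. Therefore, with
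$\epsilon:=(1-\rho)/(2c)\in(0,1)$,
\begin{align}
E_x|X_1|-|x|&=E_x[A]-E_x[D]\nonumber\\
&\le K-(1-\rho)E_x[D]\le 2K-\epsilon|x| .\label{eq_drift}
\end{align}

\emph{Step 3: Foster's criterion.} What remains is standard. Starting from $x$,
let $u(x)$ be a value that $N$ takes with positive probability when the server
first leaves $Q_2$. Any prescribed numbers of customers can arrive during the
switching time that follows, so
\begin{equation}\label{eq_reach}
P(x,y)>0\quad\text{for all }y\ge u(x)\text{ (coordinatewise)}.
\end{equation}
The set $F:=\{x:\epsilon|x|<2K+1\}$ is finite. By \eqref{eq_reach} there is a
state $z$ with $p:=\min_{x\in F}P(x,z)>0$. Put $L:=(2K+1)/p$ and
$W(x):=|x|+L\,1_{\{x\ne z\}}$. For $x\ne z$, whether or not $x\in F$,
\eqref{eq_drift} gives
$$
PW(x)-W(x)\le 2K-\epsilon|x|-L\,P(x,z)\le-1 .
$$
Foster's criterion, in a form that needs no irreducibility
\cite[Theorem~11.3.4]{MT}, says that if $W\ge0$ is finite, $PW\le W-1$ off $z$,
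and $PW(z)<\infty$, then $E_x[\sigma_z]<\infty$ for all $x$. Here
$PW(z)<\infty$ by \eqref{eq_drift}, so the first assertion follows. Every
closed class then contains $z$, and $z$ is positive recurrent.

Finally, choose $w$ with $P(z,w)>0$. By \eqref{eq_reach}, a sufficiently large
state can be reached from $z$ both in one step and, through $w$, in two. So the
class of $z$ is aperiodic. \eop

\medskip
{\bf Proof of Theorem \ref{thm_mom}:} We use Harris' theorem in the following
form \cite[Theorems~1.2 and~3.2]{HM}. Suppose that $V\ge0$ is finite and
$PV\le\gamma V+K'$ with $\gamma\in(0,1)$. Suppose also that, for some
$r>2K'/(1-\gamma)$, the measures $P(x,\cdot)$ with $V(x)\le r$ all dominate a
common non-zero measure. Then there is a unique stationary distribution $\nu$,
it integrates $V$, and $P^kf(x)\to\sum_y\nu(y)f(y)$ geometrically fast for
every $x$ and every $f$ with $\sup|f|/(1+V)<\infty$.

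For $V(x)=|x|$, the first hypothesis is \eqref{eq_drift}. The second follows
from \eqref{eq_reach}, since $\{V\le r\}$ is finite. Apply the theorem to
$f(y)=y_i$ and to $f(y)=E_y[\Psi]$. The latter grows at most linearly by
Lemma~\ref{lem_time}, and satisfies $P^kf(x)=E_x[\Psi_k]$. \eop

\medskip
{\bf Proof of Theorem \ref{thm_time}:} By \eqref{eq_time}, for every $y$,
$$
(\mu-\lambda)E_y[\Psi]\le|y|-E_y|X_1|+K .
$$
Apply this at $y=X_k$ on the event $\{k<\sigma_z\}$, take expectations, and sum
over $k<n$. The sum telescopes, and with $\sigma:=\min(\sigma_z,n)$ we get
$$
(\mu-\lambda)E_x[\Phi_\sigma]\le|x|-E_x|X_\sigma|+KE_x[\sigma]
\le |x|+KE_x[\sigma_z].
$$
Letting $n\to\infty$ gives $E_x[R]<\infty$, by Theorem~\ref{thm_palm}. Also
$E_z[R]\ge s_1+s_2>0$. So after the almost surely finite time $R$, the path
splits into i.i.d.\ pieces of finite positive mean length. The stated limit is
the strong law of large numbers for these pieces (the renewal-reward theorem,
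see \cite[Chapter~VI]{Asmussen}). \eop

\end{document}
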